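# A uniform proof of the representation theorem for ordered semigroups of relations with conjunctive operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredikhin et al. stated axioms for the partially ordered semigroups of binary relations arising from 18 clusters of associative conjunctive operations. We give a short, self-contained proof for 17 of these clusters (for intersection, the order is understood to be the semilattice order). Sixteen are handled by one embedding and one verification. For the remaining cluster, No. 15, the published statement is false. A small change in the same embedding gives a correct infinite axiom system for this cluster and for three clusters that were left open. None of these four ordered classes is finitely axiomatizable.

**Keywords:** algebra of relations, conjunctive operation, partially ordered semigroup, quasi-identity, representation

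## Introduction

Binary relations can be combined by many operations and compared by inclusion. Since Tarski [2], a basic problem has been to describe by axioms the algebras that arise in this way. An operation is called *conjunctive* if it is defined by a conjunction of atomic formulas. Such operations were first studied individually; see, for example, [3] and the references in [1].

Bredikhin et al. [1] arranged the associative binary conjunctive operations into 23 clusters. Their main theorem gives axioms for the ordered classes of clusters 1–18. Its proof has nine steps and chooses an embedding separately for each cluster. Three of the steps rely on earlier papers, and several clusters are left to analogous arguments.

We regard the two halves of the defining formula as sets $S,T$ of maps $\{0,1\}\to\{0,1\}$. In clusters 1–21 these sets obey the same multiplication rules, and the axioms that distinguish the clusters correspond to inclusions among $S$, $T$ and the identity map. The embedding can then be written in terms of $S$ and $T$ and verified once, for all of clusters 1–18 except 6 and 15. Cluster 6 takes one more paragraph.

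The statement in [1] fails for cluster 15, so it cannot be proved exactly as printed. We prove all its other assertions, give a counterexample for this one, and replace it with a correct characterization.

Several ingredients come from [1]: the base set $A\times\{0,1\}$, the coding of the order by pairs $((x,0),(x,1))$, the conditions $\exists w\,(x\le aw)$ and $\exists w\,(x\le wa)$, and the embedding for cluster 6. Letting maps of the variables act on tuples is the usual substitution device of algebraic logic. What we add is the uniform embedding, its verification, and Theorem 2. No result of [1] is used in the proofs.

## 1. Preliminary

We view a pair $p=(u_0,u_1)\in U\times U$ as a map $\{0,1\}\to U$. In particular, the four pairs $00,01,10,11$ are the maps of $\{0,1\}$ to itself. Here $\iota=01$ is the identity, $10$ is the other bijection, and $00,11$ are the constants. Juxtaposition of maps denotes composition, so $pf=(u_i,u_j)$ for $f=ij$. This notation extends elementwise to sets of maps.

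A code $\alpha=a_{00}a_{01}a_{10}a_{11}b_{00}b_{01}b_{10}b_{11}$ determines the sets $S=\{ij:a_{ij}=1\}$ and $T=\{ij:b_{ij}=1\}$. Its conjunctive operation, which we write as a product, is

$$\rho\sigma=\{p:\ pS\subseteq\rho,\ \ pT\subseteq\sigma\}.\tag{P}$$

A *partially ordered semigroup* is a semigroup with a partial order for which multiplication is monotone in both arguments. The class $\mathcal R^{\le}\{\alpha\}$ consists of the structures $(A,\cdot,\le)$ isomorphic to a set of relations closed under (P) and ordered by inclusion.

The *cluster* of $\alpha$ consists of $\alpha$, its dual $\alpha^*$ (with the arguments exchanged), and the two operations obtained from these by transport along $\rho\mapsto\rho^{-1}$. Transport does not change the class. Dualization replaces every semigroup by its opposite, and hence every axiom by its *mirror image*, in which all products are reversed. It therefore suffices to treat one code in each cluster.

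## 2. Main results

We keep the numbering of formulas and clusters from [1].

| | | | |
|---|---|---|---|
| (1) | $x^2=x$ | (6) | $xy\le y$ |
| (2) | $xy=yx$ | (6\*) | $xy\le x$ |
| (3) | $x^2y^2=y^2x^2$ | (7) | $xy\le y^2$ |
| (4) | $x^2y=xy$ | (8) | $x\le yz\Rightarrow x\le yx$ |
| (4\*) | $xy^2=xy$ | (9) | $x\le y^2\wedge x\le z^2\Rightarrow x\le yz$ |
| (5) | $xyz=yxz$ | (10) | $x\le y\wedge x\le yz\Rightarrow x\le y^2$ |
| | | (11) | $x\le yz\wedge x\le wv\Rightarrow x\le yv$ |

The rows of Table 1 follow the nine items of the Theorem in [1]. Its last column is used only in the proof.

**Table 1**

| Item | Clusters and codes | Axioms | Further laws |
|---|---|---|---|
| 1 | **1** 01000100 | 1, 2, 6 | all the others |
| 2 | **2** 01100110, **3** 11001100, **4** 11011101, **5** 11111111 | 2, 4, 6, 9 | 3, 4\*, 5, 6\*, 7, 10, 11 |
| 3 | **6** 10011001 | 2, 4, 7, 9 | not needed |
| 4 | **7** 01100100, **8** 11000100, **9** 11010100, **10** 11110100 | 3, 4, 6, 6\*, 8 | 5, 10, 11 |
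| 5 | **11** 11110110 | 3, 4, 6, 6\*, 11 | 5, 10 |
| 6 | **12** 10000100, **13** 10010100 | 4, 5, 6, 8 | 10, 11 |
| 7 | **14** 10010110 | 4, 5, 6, 11 | none |
| 8 | **16** 10011111 | 4, 4\*, 5, 6, 9 | 7, 11 |
| 9 | **17** 10011101, **18** 10001100 | 4, 4\*, 5, 6, 9, 10 | 7, 11 |

**Theorem 1.** *For each code $\alpha$ in Table 1, $\mathcal R^{\le}\{\alpha\}$ is the class of all partially ordered semigroups satisfying the axioms in its row. The class $\mathcal R^{\le}\{\alpha^*\}$ is defined by their mirror images.*

This differs from the printed statement in [1] in two places.

First, item 1 there lists only (1) and (2), while its proof specifies the canonical semilattice order. Axiom (6) expresses that convention.

Second, item 7 there assigns the same axioms to cluster 14 and to cluster 15, whose code is 10011100. But these two classes differ. For cluster 14, take the following relations on $\{0,1\}$:
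$$x=\{01\},\qquad y=\{00,01,11\},\qquad z=\{0,1\}^2.$$
Then $x\subseteq y$ and $yz=z$, whereas $y^2=\{00,11\}$. Thus (10) fails for cluster 14. It holds for cluster 15, as Step 1 below shows.

To correct this case we use, for each $n\ge1$, the quasi-identity

$$\Big(\bigwedge_{i=1}^n x\le yz_i\Big)\wedge\ x\le w\ \wedge\ z_1\cdots z_ny\le wv\ \ \Rightarrow\ \ x\le yw.\tag{$Q_n$}$$

**Theorem 2.** *Within the class of partially ordered semigroups, $\mathcal R^{\le}\{\alpha\}$ is defined by all the $(Q_n)$ together with*

1. *(4), (5), (6), (11) for cluster 15 (code 10011100);*
2. *(3), (4), (6), (6\*), (11) for clusters 19, 20, 21 (codes 11011100, 11111100, 11111101).*

*None of these four classes has a finite first-order axiomatization.*

## 3. The proof

Steps 1–5 prove Theorem 1. Steps 6 and 7 prove Theorem 2.

**Step 1. Necessity.** All 21 codes above satisfy

$$SS=ST=TS=S,\qquad TT=T.\tag{12}$$

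Indeed, in clusters 1–5, 7–11 and 19–21, $S$ is a monoid of maps and $T$ is a submonoid of it. In clusters 6 and 12–18, $S$ consists of constants, and $T$ is either $S$ or a monoid with $TS\subseteq S$.

By (12), both bracketings of $\rho\sigma\tau$ equal
$$\{p:\ pS\subseteq\rho\cap\sigma,\ \ pT\subseteq\tau\}.\tag{13}$$
So the operation is associative, and it is clearly monotone. We call a formula a *law of $\alpha$* if it appears in Table 2 under a condition that $\alpha$ satisfies.

**Table 2**

| Condition | always | $\iota\in T$ | $\iota\in S$ | $S=\{\iota\}$ | $T=\{\iota\}$ | $S=T$ | $S\subseteq T$ | $T\subseteq S$ | $T\subseteq S\cup\{\iota\}$ |
|---|---|---|---|---|---|---|---|---|---|
| Laws | 4, 5, 11 | 6 | 6\* | 1 | 8 | 2 | 4\*, 7 | 3 | 10 |

Every law of $\alpha$ holds for relations. Formulas (4) and (5) follow from (13), and (2), (6), (6\*), (11) are read off from (P). If $S=\{\iota\}$, then $T=ST=\{\iota\}$ and the operation is intersection, which gives (1). If $S\subseteq T$, then $pT\subseteq\sigma$ implies $pS\subseteq\sigma$, which gives (4\*) and (7). If $T\subseteq S$, then $\rho^2\sigma^2=\{p:pS\subseteq\rho\cap\sigma\}$, which gives (3). Finally, if $p\in\tau\cap\rho\sigma$, then $p\in\rho\tau$ when $T=\{\iota\}$, and also when $\tau=\rho$ and $T\subseteq S\cup\{\iota\}$. This gives (8) and (10).

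Each axiom in Table 1 is a law of the corresponding code, or is (9), a special case of (11). This proves necessity.

**Step 2. The axioms imply all the laws.** In Steps 2–4, $\alpha$ is a code in Table 1 other than that of cluster 6, and $A$ is a partially ordered semigroup satisfying its axioms. In particular, $\iota\in T$.

The laws of $\alpha$ that are not axioms are listed in the last column of Table 1. In item 1 they hold because $xy$ is the greatest lower bound of $x$ and $y$. In the other items they follow from these implications.

- (2), (4), (6) imply (3), (4\*), (5), (6\*), by commutativity.
- (3), (4) imply (5), since $xyz=x^2y^2z=y^2x^2z=yxz$.
- (4\*), (6) imply (7), since $xy=xy^2\le y^2$.
- (4), (6\*) imply (10), since $yz=y^2z\le y^2$.
- (6), (8) imply (10) and (11), since $x\le yz$ and $x\le v$ give $x\le yx\le yv$.
- (4), (4\*), (5), (6), (9) imply (11). Indeed, every product is idempotent, as $(yz)^2=y^2z^2=yz$. So $x\le yz$ and $x\le wv$ give $x\le yzwv=zwyv\le yv$.

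**Step 3. Three down-sets.** For $a\in A$ put
$$D(a)=\{x:x\le a\},\qquad L(a)=\{x:\exists w\ x\le aw\},\qquad R(a)=\{x:\exists w\ x\le wa\}.$$
These sets increase with $a$. Using only (4), (5), (6) and (11), we obtain

$$D(ab)=R(ab)=L(a)\cap R(b),\qquad L(ab)=L(a)\cap L(b).\tag{14}$$

Indeed, $D(ab)=L(a)\cap R(b)$ is (11), and $D(ab)=R(ab)$ follows from $ab=a(ab)$ and (6). The identity $abw=baw$ gives $L(ab)\subseteq L(a)\cap L(b)$. Conversely, if $x\le av$ and $x\le bw=b(bw)$, then $x\le abw$ by (11).

**Step 4. The embedding.** For $x,a\in A$, define a relation $P_x(a)$ on $\{0,1\}$ as the union of

$$\{\iota\}\ \text{ if }x\in D(a),\qquad S\ \text{ if }x\in L(a),\qquad T\ \text{ if }x\in R(a).\tag{15}$$

The laws of $\alpha$ let us recover information about $x$ from this union.

(i) *If $\iota\in P_x(a)$, then $x\le a$.* We have $R(a)\subseteq D(a)$ by (6). If $\iota\in S$, then also $L(a)\subseteq D(a)$ by (6\*).

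(ii) *If $S\subseteq P_x(a)$, then $x\in L(a)$.* Otherwise, either $x\in R(a)$ and $S\subseteq T$, or $x\le a$ and $S=\{\iota\}$. Then (7) or (1), respectively, gives $x\le a^2$, a contradiction.

(iii) *If $T\subseteq P_x(b)$ and $x\in L(a)$, then $x\le ab$.* By (i), $x\le b$. If $T=\{\iota\}$, then (8) gives $x\le ax\le ab$. Otherwise, either $x\in R(b)$, or $x\in L(b)$ and $T\subseteq S\cup\{\iota\}$. In the latter case (10) gives $x\le b^2$, so again $x\in R(b)$. Now apply (14).

We claim that $P_x$ is a homomorphism. That is, for each of the four maps $f$,

$$f\in P_x(ab)\iff fS\subseteq P_x(a)\ \text{ and }\ fT\subseteq P_x(b).\tag{16}$$

*Let $f$ be constant.* Then $fS=fT=\{f\}$. For the codes in Table 1, if $T$ contains a constant, then $S\subseteq T$. So if $f\in T$, then $R(a)\subseteq L(a)$ by (7), and $f\in TS=S$. Hence, whether or not $f\in T$, we have $f\in P_x(a)$ exactly when $f\in S$ and $x\in L(a)$. Now (16) follows from $L(ab)=L(a)\cap L(b)$.

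*Let $f$ be a bijection.* Suppose that $f\in P_x(ab)$. By (14), either $f\in T$ and $x\in L(a)\cap R(b)$, or $f\in S$ and $x\in L(a)\cap L(b)$. In both cases (12) gives the right side of (16).

Conversely, assume the right side of (16). Then $f=f\iota\in P_x(b)\subseteq S\cup T$, so $fS\subseteq S$ by (12). Since $f$ is a bijection, $fS=S$, and (ii) gives $x\in L(a)$. If $f\in T$, then likewise $fT=T$, and (iii) gives $x\in D(ab)=R(ab)$. If $f\notin T$, then $f\in P_x(b)$ forces $f\in S$ and $x\in L(b)$, so $x\in L(ab)$. In either case $f\in P_x(ab)$. This proves (16).

Now place these relations side by side on $U=A\times\{0,1\}$:
$$P(a)=\{((x,i),(x,j)):\ x\in A,\ ij\in P_x(a)\}.$$
Since $\iota\in T$, we have $P(a)P(b)\subseteq P(b)$. The product can therefore be computed separately on each set $\{x\}\times\{0,1\}$, and (16) gives $P(ab)=P(a)P(b)$.

The map $P$ is monotone. If $P(a)\subseteq P(b)$, then $\iota\in P_a(a)\subseteq P_a(b)$, so $a\le b$ by (i). Thus $P$ is the required embedding.

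**Step 5. Cluster 6.** Here $\rho\sigma=X\times X$, where $X$ is the set of points at which both $\rho$ and $\sigma$ have a loop.

Let $A$ satisfy (2), (4), (7), (9). Every product is idempotent by (2) and (4), and $D(ab)=D(a^2)\cap D(b^2)$ by (2), (7) and (9). Hence the sets $V(a)=D(a^2)\times\{0,1\}$ satisfy $V(ab)=V(a)\cap V(b)$. Put

$$P(a)=\{((x,0),(x,1)):x\le a\}\ \cup\ \{(u,u):u\in V(a)\}\ \cup\bigcup_{e=e^2\le a}V(e)\times V(e).$$

For each $e$ in this union, $V(e)=D(e)\times\{0,1\}\subseteq V(a)$. So $P(a)$ has loops exactly at the points of $V(a)$, and it equals $V(a)\times V(a)$ when $a$ is idempotent. Therefore
$$P(a)P(b)=V(ab)\times V(ab)=P(ab).$$
Moreover, $P$ is monotone, and $((x,0),(x,1))\in P(a)$ exactly when $x\le a$. Hence $P$ is an embedding, and Theorem 1 is proved. ∎

**Step 6. The axioms of Theorem 2.** In clusters 15 and 19–21, the set $T$ consists of $\iota$ and at least one constant, and $S\not\subseteq T$. The constants of $T$ lie in $TS=S$.

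By Step 1, only the necessity of $(Q_n)$ remains to be checked. Note that a loop belongs to a product exactly when it belongs to every factor. Let relations satisfy the premises of $(Q_n)$, and let $p\in x$. Then $pS\subseteq y$ and $pT\subseteq z_i$ for all $i$. For each constant $f\in T$, the loop $pf$ lies in $y$ and in every $z_i$, hence in $wv$, and hence in $w$. Also $p\in w$. Thus $pT\subseteq w$, and $p\in yw$.

Conversely, let $A$ satisfy the axioms. Then (5) holds, by assumption or by Step 2, and so (14) holds. Let $F(a)$ be the set of all $x$ for which there are $z_1,\dots,z_n\in A$, $n\ge1$, with
$$x\in R(z_1)\cap\dots\cap R(z_n),\qquad L(z_1\cdots z_n)\subseteq L(a).$$
The set $F(a)$ increases with $a$. It contains $R(a)$ (take $z_1=a$) and $L(a)$ (if $x\le aw$, take $z_1=aw$). By (14) and concatenation of the lists of $z_i$, we have $F(ab)=F(a)\cap F(b)$.

Add a fourth part to the union (15), namely $T\setminus\{\iota\}$ if $x\in F(a)$. Statement (i) is unaffected. Statement (ii) holds because $S\not\subseteq T$, while the other three parts lie in $T$.

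For (iii), let $T\subseteq P_x(b)$ and $x\in L(a)$. Then $x\le b$. Since $T$ contains a constant, also $x\in F(b)$; let $z_1,\dots,z_n$ witness this. By (14), $x\le az_i$ for all $i$. Further, $z_1\cdots z_na\in L(z_1\cdots z_n)\subseteq L(b)$. Thus $(Q_n)$ gives $x\le ab$.

A constant $f\in T$ now lies in $P_x(a)$ exactly when $x\in F(a)$. A constant $f\notin T$ lies in $P_x(a)$ exactly when $f\in S$ and $x\in L(a)$. Since $F$ and $L$ turn products into intersections, (16) holds for constants. The fourth part contains no bijections, so the rest of Step 4 applies unchanged and gives an embedding.

**Step 7. No finite system suffices.** Add $n\ge1$ new points to $\{0,1\}$, and let $\Delta=\{\delta_1,\dots,\delta_n\}$ be the set of loops at these points. Let $A_n$ consist of all subsets of $\Delta$ and the relations
$$e=\{0,1\}^2\cup\Delta,\qquad t_i=\{01,10\}\cup(\Delta\setminus\{\delta_i\})\quad(1\le i\le n),\qquad d=\{01\}.$$
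Under the operation of cluster 11,
$$ed=\varnothing,\qquad e\sigma=\sigma\ \ (\sigma\ne d),\qquad \rho\sigma=\rho\cap\sigma\cap\Delta\ \ (\rho\ne e).$$
So $A_n$ is closed under this operation, and by Step 1 it satisfies (3), (4), (5), (6), (6\*) and (11). It violates $(Q_n)$: take $x=w=v=d$, $y=e$ and $z_i=t_i$, and note that $t_1\cdots t_ne=\varnothing$.

However, $A_n$ satisfies $(Q_m)$ for every $m<n$. Assume the premises of $(Q_m)$, and let $p\in x$. If $p$ is a loop, then it lies in $y$ and in $w$, hence in $yw$. Otherwise $p\in yz_i$ forces $y=e$ and $z_i\in\{e,t_1,\dots,t_n\}$ for all $i$. Since $m<n$, some $\delta_j$ lies in $z_1\cdots z_my$, and therefore in $w$. Thus $w\ne d$, and $p\in w=yw$.

If one of the four classes were finitely axiomatizable, then by compactness finitely many of the axioms in Theorem 2, together with those of partially ordered semigroups, would define it. For large $n$, the structure $A_n$ satisfies all of these but lies outside the class. This contradiction proves Theorem 2. ∎

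## Conclusion

The single formula (15) represents the ordered semigroups of sixteen clusters, and a short separate argument covers cluster 6. The verification uses the fact that $S\subseteq T$ whenever $T$ contains a constant. Among clusters 1–21 this fails exactly for 15, 19, 20 and 21, and these four ordered classes need infinitely many axioms. Clusters 22 and 23 of [1] do not satisfy (12) and are not treated here.
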